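\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\PP{\mathbb{P}}
\newcommand\I{\mathbf{1}}
\newcommand\HH{\mathcal{H}}
\renewcommand\phi{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{On Cyclical Monotonicity in the Monge--Kantorovich Problem\\ and Kazhdan's Property (T)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

The counterexamples of Ambrosio and Pratelli \cite{AP} and of Beiglb\"ock, L\'eonard and Schachermayer \cite{BLS} in the duality theory of optimal transport have a common design. Mass may move only along the orbits of an irrational rotation. The cost is built from a function which splits as $\phi(x)+\psi(y)$ on each single orbit, but has no measurable splitting on the whole space. One may ask whether the blame lies with the artificial cost or with the group $\Z$. We answer this for the most natural cost, the squared Riemannian distance along the orbits: \emph{the Brenier--McCann theory holds along the orbits of all ergodic actions of a group if and only if the group has Kazhdan's property (T).}

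\medskip

The first part of the article, sections 2 to 5, proves this result (Theorem \ref{main}). Under property (T), every target that can be reached at all is reached by exactly one cyclically monotone plan. This plan is optimal and is given by the gradient of a Kantorovich potential. No moment condition is needed. Without property (T) there are cyclically monotone plans which are not optimal, and optimal plans which have no potentials.

\medskip

The second part consists of sections 6 and 7. Section 6 applies the theory to point processes. On a homogeneous space with property (T), every ergodic point process of intensity one has exactly one invariant, cyclically monotone partition of the space into cells of volume one. For the Poisson process on a symmetric space of non-compact type, uniqueness among factors of i.i.d.\ of finite cost fails in the hyperbolic plane and nowhere else. Section 7 shows that the geometry of the cost matters: for general Borel costs an Ambrosio--Pratelli example exists even over groups with property (T).

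\section{Transport along orbits}

Let $M$ be a complete, connected, non-compact Riemannian manifold with base point $o$. Let $G$ be a closed group of isometries of $M$ such that $G\backslash M$ is compact. This covers all non-compact connected Lie groups (acting on themselves), all infinite finitely generated groups (acting on coverings of closed surfaces), and the isometry groups of non-compact symmetric spaces. Recall that $G$ has \emph{property (T)} if each of its unitary representations with almost invariant unit vectors has a non-zero invariant vector \cite{BHV}. The groups $SL_3(\R)$ and $SL_3(\Z)$ have it, while $\Z$, $\R^n$ and $SO(n,1)$ do not.

A \emph{system} is a free continuous action of $G$ on a Polish space $\Omega$, together with an invariant Borel probability measure $\PP$. Every essentially free measure preserving action on a standard probability space has this form after removal of a null set \cite{BK}. The Poisson process on $G$ provides a mixing system $\Omega_0$. The product of any ergodic action with $\Omega_0$ is an ergodic system.

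Given a system, let $X=G\backslash(\Omega\times M)$, with points $[\omega,p]=[g\omega,gp]$. As $G$ acts properly on $M$, the space $X$ is Polish. Each map $p\mapsto[\omega,p]$ is injective. Its image is called a \emph{leaf} and is a copy of $M$. Let $R\subseteq X\times X$ be the relation of lying in the same leaf, and let $d$ be the distance along the leaves, with $d=\infty$ outside of $R$. The cost function is
\[
c(x,y)=\tfrac12\,d(x,y)^2 .
\]
It is lower semi-continuous, since convergent sequences in $X$ lift to $\Omega\times M$ and closed balls in $M$ are compact. We use the letters $d$ and $c$ on $M$ as well. For a function or set on $X$ or $R$, the subscript $\omega$ denotes its pull-back to $M$ or $M\times M$.

Fix a compactly supported probability measure $m$ on $M$ such that countably many of its $G$-translates add up to a measure equivalent to the volume. Let $\mu$ be the image of $\PP\otimes m$ in $X$. (For transitive $G$ it does not depend on $m$.) A Borel set is $\mu$-null if and only if it has volume zero in almost every leaf. Here ``almost every leaf'' means the leaves over an invariant Borel set of full $\PP$-measure. As usual, $\Pi(\mu,\nu)$ is the set of transport plans and $P=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi$.

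\begin{definition}
Let $\nu$ be a Borel probability measure on $X$ and $\pi\in\Pi(\mu,\nu)$.
\begin{description}
\item[(a)] The plan $\pi$ is \emph{monotone} if it is concentrated on a Borel set $\Gamma\subseteq R$ which is cyclically $c$-monotone, i.e., $\sum_{i=1}^n c(x_i,y_i)\le\sum_{i=1}^n c(x_i,y_{i+1})$ whenever $(x_i,y_i)\in\Gamma$ and $y_{n+1}=y_1$.
\item[(b)] The plan $\pi$ \emph{has potentials} if there are Borel functions $\phi,\psi:X\to[-\infty,\infty)$ with $\phi(x)+\psi(y)\le c(x,y)$ everywhere and with equality $\pi$-a.s.
\item[(c)] The measure $\nu$ is \emph{admissible} if some plan in $\Pi(\mu,\nu)$ is concentrated on $R$.
\end{description}
\end{definition}

Property (b) is the strong cyclical monotonicity of \cite{ST}, and it implies (a). By Thorisson's theorem \cite{Tho}, two probability measures on $\Omega$ have a coupling on the orbit relation if and only if they agree on the invariant Borel sets. Hence $\nu$ is admissible if and only if it agrees with $\mu$ on the Borel unions of leaves.

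\begin{example}
Let $G=\Z$ act on $M=\R$ by translations and on the circle $\Omega$ by an irrational rotation, and let $m$ be uniform on $[0,1]$. Then $X$ is a torus foliated by lines of irrational slope. The unit shift along the leaves preserves $\mu$ and is monotone, but it costs more than the identity. This is the quadratic form of the example of \cite{AP}.
\end{example}

In $\R^n$ the following three questions have positive answers, by the theorems of Brenier \cite{Bre} and McCann \cite{McC95}. The last two are taken from the list in \cite[Section 2]{BLS}.

\medskip
{\bf (EU)} Is there exactly one monotone plan for every admissible $\nu$?

\medskip
{\bf (CC)} Is every monotone plan of finite cost optimal?

\medskip
{\bf (D)} Does every optimal plan of finite cost have potentials?
\medskip

Let us recall what is known. As $c$ is lower semi-continuous, there is no duality gap and optimal plans exist \cite{Kel}. Optimal plans of finite cost are monotone \cite{AP,BGMS}. The answer to (CC) is positive for continuous costs \cite{Pra}, for finite lower semi-continuous costs \cite{ST}, and for Borel costs such that $\{c=\infty\}$ is the union of a closed set and a $\mu\otimes\nu$-null set \cite{BGMS}. A sufficient condition in terms of linear preorders is given in \cite{BC}. The answer to (D) is positive for $\mu\otimes\nu$-a.s.\ finite costs \cite{BS}. Our cost is neither finite nor continuous; typically it is infinite $\mu\otimes\nu$-almost everywhere and finite on a dense set.

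The closest earlier work concerns invariant random measures, for which the present setting is the Palm description. Huesmann and Sturm \cite{HS} and Huesmann \cite{Hue} proved that, when the mean cost is finite, the optimal invariant coupling is unique, is induced by a map and is cyclically monotone. When the mean cost is infinite, monotone plans may fail to exist: Huesmann, Mattesini and Otto \cite{HMO} showed this for the Poisson process in the Euclidean plane. The next theorem says when monotonicity alone determines the plan.

\begin{theorem}\label{main}
The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $G$ has property (T).
\item[(ii)] For every ergodic system and every admissible $\nu$ there is exactly one monotone plan in $\Pi(\mu,\nu)$. It is optimal, it has potentials $(\phi,\psi)$ with $\phi$ locally Lipschitz on almost every leaf, and it is induced by the map $x\mapsto\exp_x(-\nabla\phi(x))$.
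\item[(iii)] For every ergodic system and every $\nu$, every monotone plan of finite cost is optimal.
\item[(iv)] For every ergodic system, the identity is the only monotone plan of finite cost in $\Pi(\mu,\mu)$.
\item[(v)] For every ergodic system and every $\nu$, every optimal plan of finite cost has potentials.
\end{enumerate}
\end{theorem}

In (ii) the value $P$ may be infinite. Clearly (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) and (ii)$\Rightarrow$(v). We prove (i)$\Rightarrow$(ii) in section 4, and (iv)$\Rightarrow$(i) and (v)$\Rightarrow$(i) in section 5.

We use three known results on property (T). A continuous cocycle of an orthogonal representation $(U,\HH)$ is a continuous map $b:G\to\HH$ with $b(gg')=b(g)+U_gb(g')$. The cocycles $U_gv-v$ are called coboundaries, and limits are understood uniformly on compact sets.

\begin{description}
\item[(T1)] (Schmidt, Zimmer; \cite[Theorem 9.1.1]{Zim}.) Let $G$ have property (T) and let $\PP$ be ergodic. If $\beta:G\times\Omega\to\R$ is Borel and $\beta(gg',\omega)=\beta(g,\omega)+\beta(g',g^{-1}\omega)$, then there is a Borel function $v$ with $\beta(g,\omega)=v(g^{-1}\omega)-v(\omega)$ for each $g$ and a.e.\ $\omega$.
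\item[(T2)] (Shalom \cite[Theorem 6.1]{Sha}.) If $G$ fails property (T), some orthogonal representation has a continuous cocycle which is not a limit of coboundaries.
\item[(T3)] (Connes and Weiss \cite{CW}; \cite[Section 6.3]{BHV}.) If $G$ fails property (T), it has an ergodic action with sets $B_n$ such that $\PP(B_n)$ stays away from $0$ and $1$, while $\PP(gB_n\triangle B_n)\to0$ for each $g$.
\end{description}

\section{The cocycle of a monotone plan}

We start on a single leaf. The following lemma combines arguments of R\"uschendorf \cite{Rus}, McCann \cite{McC01}, and Figalli and Gigli \cite{FG}.

\begin{lemma}\label{leaf}
Let $\Gamma\subseteq M\times M$ be cyclically $c$-monotone, and suppose that its first projection $A$ has a complement of volume zero. Say that $f:A\to\R$ \emph{supports} $\Gamma$ if
\begin{equation}\label{support}
f(p')-f(p)\le c(p',q)-c(p,q),\qquad (p,q)\in\Gamma,\ p'\in A.
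\end{equation}
Such a function exists, is unique up to an additive constant, and extends to a locally Lipschitz function on $M$. If $(p,q)\in\Gamma$ and the extension is differentiable at $p$, then $q=\exp_p(-\nabla f(p))$ and $d(p,q)=|\nabla f(p)|$.
\end{lemma}

\begin{proof}
Existence is the Rockafellar--R\"uschendorf construction \cite{Rus}. Let $f$ support $\Gamma$. On $A$ it equals the infimum of the functions
\[
k=c(\cdot,q)-c(p,q)+f(p),\qquad (p,q)\in\Gamma,
\]
and we extend it to $M$ by this infimum.

Let $B$ be a closed ball, and choose a finite set $Z\subseteq A$ which is $\frac12$-dense in the $1$-neighbourhood of $B$. Consider $p'\in B$ and one of the functions $k$, with $r:=d(p',q)\ge1$. Going from $p'$ a unit distance towards $q$, we find $z\in Z$ with $d(z,q)\le r-\frac12$. Therefore
\[
k(p')\ge k(z)+\tfrac r2-\tfrac18\ge\min_Zf+\tfrac r2-\tfrac18 .
\]
As $f$ is bounded above on $B$, only functions $k$ with $q$ in a fixed bounded set matter for the infimum on $B$. These are uniformly Lipschitz on $B$, and $f$ is finite at some point of $B$. So $f$ is finite and Lipschitz on $B$.

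Let $(p,q)\in\Gamma$ and let $\gamma:[0,1]\to M$ be a minimizing geodesic from $p$ to $q$. Then $-\dot\gamma(0)$ is a supergradient of $c(\cdot,q)$ at $p$ \cite{McC01}, and hence of $f$, by \eqref{support}. If $f$ is differentiable at $p$, it follows that $\nabla f(p)=-\dot\gamma(0)$. This proves the last assertion. It also shows that any two supporting functions have the same gradient almost everywhere. As $M$ is connected, they differ by a constant.
\end{proof}

A \emph{cocycle on $R$} is a Borel function $h:R\to\R$, continuous along the leaves, with $h(x,y)+h(y,z)=h(x,z)$. Write $\partial u(x,y)=u(y)-u(x)$. We call $h$ a \emph{coboundary} if $h=\partial u$ on almost every leaf, for some Borel function $u:X\to\R$. It suffices that $h(x,y)=\partial u(x,y)$ for related points $x,y$ of a set of full $\mu$-measure. Indeed, one then replaces $u(x)$ by the essential value of $y\mapsto u(y)-h(x,y)$ on the leaf of $x$.

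The next proposition does not require ergodicity.

\begin{proposition}\label{cocycle}
Let $\pi\in\Pi(\mu,\nu)$ be monotone. There is a cocycle $h_\pi$ on $R$, determined by $\pi$ on almost every leaf, with the following properties.
\begin{enumerate}
\item[(a)] On almost every leaf $h_\pi=\partial f$ for a locally Lipschitz function $f$ on that leaf, and $\pi$ is induced by the map $x\mapsto\exp_x(-\nabla f(x))$.
\item[(b)] The plan $\pi$ has potentials if and only if $h_\pi$ is a coboundary. In this case one can arrange that $\partial\phi=h_\pi$ on almost every leaf, and that $\phi=\psi=-\infty$ on the other leaves.
\end{enumerate}
\end{proposition}

\begin{proof}
By inner regularity we may take $\Gamma$ to be $\sigma$-compact. Its first projection is then a Borel set of full measure. So Lemma \ref{leaf} applies to $\Gamma_\omega$ for all $\omega$ in an invariant Borel set of full measure. Let $f^\omega\in C(M)$ be the supporting function with $f^\omega(o)=0$.

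The set of $(\omega,f,p,q,p')$ such that $(p,q)\in\Gamma_\omega$ and the inequality \eqref{support} fails is an $F_\sigma$-set. So is its projection along the $\sigma$-compact space $M^3$. Hence $\omega\mapsto f^\omega$ has a Borel graph and is Borel. By uniqueness, $f^\omega(p')-f^\omega(p)$ is invariant under the diagonal action of $G$. It thus defines a cocycle $h_\pi$, which we set equal to zero on the exceptional leaves. Any two choices of $\Gamma$ contain a third, so $h_\pi$ depends only on $\pi$. Assertion (a) follows from Lemma \ref{leaf} and Rademacher's theorem.

If $\pi$ has potentials, choose $\Gamma$ inside the set where $\phi\oplus\psi=c$. Then $\phi_\omega$ supports $\Gamma_\omega$, so $h_\pi$ is a coboundary. Conversely, let $h_\pi=\partial\phi$ on almost every leaf. On these leaves put $\psi(y)=\inf_x[c(x,y)-\phi(x)]$, and on the others put $\phi=\psi=-\infty$. The function $\psi$ is Borel, since the infimum may be taken over a countable dense subset of $M$. By \eqref{support} we have $\phi\oplus\psi=c$ on the part of $\Gamma$ in the good leaves.
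\end{proof}

We next compare two plans with potentials. Bounded test functions take the place of integrability, as in \cite{ST,BS}. The norm $\|\cdot\|$ of a measure is its total variation.

\begin{lemma}\label{compare}
For $i=1,2$ let $\pi_i\in\Pi(\mu,\nu_i)$ have potentials $(\phi_i,\psi_i)$. Put $a=\phi_1-\phi_2$ and $s_i=c-\phi_i\oplus\psi_i\in[0,\infty]$. Then
\begin{equation}\label{stability}
\int\big[\tanh a(x)-\tanh\big(a(x)-s_2(x,y)\big)\big]\,d\pi_1\le\|\nu_1-\nu_2\| .
\end{equation}
Moreover, $\Pi(\mu,\nu)$ contains at most one plan with potentials, and such a plan is optimal.
\end{lemma}

\begin{proof}
Let $b=\psi_2-\psi_1$, with $b=0$ where both terms are $-\infty$. Then $a(x)-b(y)$ equals $s_2$ almost surely under $\pi_1$, and equals $-s_1\le0$ almost surely under $\pi_2$. So the integral of $\tanh a(x)-\tanh b(y)$ under $\pi_1$ is the left side of \eqref{stability}, and its integral under $\pi_2$ is at most zero. The two integrals differ by $\int\tanh b\,d(\nu_2-\nu_1)$. This proves \eqref{stability}.

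If $\nu_1=\nu_2$, we get $s_2=0$ almost surely under $\pi_1$. Then $(\pi_1+\pi_2)/2$ is monotone, hence induced by a map, and so $\pi_1=\pi_2$.

For optimality, truncate $\phi_1$ and $\psi_1$ at $\pm n$. The sum of the truncations lies between $0$ and $\phi_1\oplus\psi_1$. It is therefore at most $c$, so its $\pi_1$-integral is at most $P$. Under $\pi_1$ it is non-negative and converges to $c$. Apply Fatou's lemma.
\end{proof}

To connect cocycles on $R$ with the group, put
\begin{equation}\label{beta}
\beta_h(g,\omega)=\iint h_\omega(p,gq)\,m(dp)\,m(dq).
\end{equation}
If $h_\omega=\partial H$, this equals $\int H(gq)\,m(dq)-\int H\,dm$, and $h_{g^{-1}\omega}=\partial(H\circ g)$. Hence $\beta_h$ satisfies the identity in (T1).

\begin{lemma}\label{togroup}
Suppose that $\beta_h(g,\omega)=v(g^{-1}\omega)-v(\omega)$ for each $g$ and a.e.\ $\omega$, with $v$ Borel. Then $h$ is a coboundary.
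\end{lemma}

\begin{proof}
The set of $\omega$ for which $g\mapsto v(g^{-1}\omega)-\beta_h(g,\omega)$ is Haar-a.e.\ constant is Borel and invariant. It has full measure by Fubini's theorem. Replace $v(\omega)$ by this constant. Then the assumed identity holds on this set for all $g$. Consequently
\[
u([\omega,p])=v(\omega)+\int h_\omega(q,p)\,m(dq)
\]
is well defined, and $h=\partial u$.
\end{proof}

\section{The case of property (T)}

By (T1) and Lemma \ref{togroup}, the implication (i)$\Rightarrow$(ii) is contained in the following result.

\begin{proposition}\label{exist}
Consider an ergodic system for which every cocycle on $R$ is a coboundary. Then the conclusion of Theorem \ref{main}(ii) holds for every admissible $\nu$.
\end{proposition}

By section 3, every monotone plan of such a system has potentials. It is therefore unique, optimal and of the asserted form. What remains is existence, and for this we need some compactness. Consider the following concentration property.

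\medskip
\noindent{\bf (C)} For each $\eps>0$ there is $r<\infty$ such that $\mu\{d(\cdot,A)\ge r\}\le\eps$ for every Borel set $A\subseteq X$ which is open along the leaves and has $\mu(A)\ge\eps$.
\medskip

For such $A$ the function $d(\cdot,A)$ is Borel, being an infimum over a countable dense subset of $M$.

\begin{lemma}\label{conc}
Suppose that an ergodic system fails (C). Then there are bounded Borel functions $w_n$ on $X$, which are $1$-Lipschitz along the leaves, and numbers $t_n$ with $\sum|t_n|\le1$, such that $\sum_nt_n\,\partial w_n$ is not a coboundary.
\end{lemma}

\begin{proof}
There are $\eps>0$ and sets $A_n$ with $\mu(A_n)\ge\eps$ and $\mu\{d(\cdot,A_n)\ge n\}>\eps$. Put $w_n=\min(d(\cdot,A_n),n)$. Suppose that for every $t\in\ell^1$ the cocycle $h_t=\sum t_n\partial w_n$ is a coboundary $\partial u_t$. By ergodicity $u_t$ is unique up to a constant. So $t\mapsto u_t$ is a linear map from $\ell^1$ to the complete metrizable vector space $L^0(\mu)/\R$.

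This map has a closed graph. Indeed, let $t^k\to t$ and $u_{t^k}\to u$. After subtracting constants and passing to a subsequence, the latter convergence holds $\mu$-a.s. As $h_{t^k}\to h_t$ pointwise, we get $\partial u=h_t$ on a set of full measure, so $u=u_t$.

By the closed graph theorem the map is continuous. Hence $w_n/n\to0$ in $L^0(\mu)/\R$. This is absurd, because $w_n/n$ takes each of the values $0$ and $1$ with probability at least $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
By Lemma \ref{conc}, property (C) holds. Let $\sigma\in\Pi(\mu,\nu)$ be concentrated on $R$. Define $\sigma_n$ by leaving in place the mass that $\sigma$ moves further than $n$, and let $\nu_n$ be the second marginal of $\sigma_n$. Then $\|\nu_n-\nu\|\to0$, and $\sigma_n$ has finite cost. Let $\pi_n\in\Pi(\mu,\nu_n)$ be optimal. It is monotone, so it has potentials $(\phi_n,\psi_n)$ as in Proposition \ref{cocycle}(b). We normalize them so that $0$ is a $\mu$-median of $\phi_n$.

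\medskip\noindent{\bf Step 1: the laws of the $\phi_n$ under $\mu$ are tight.}
Fix $0<\eps<\frac14$. Take $r_0$ from (C), choose $r_1$ with $\sigma\{d>r_1\}\le\eps$, and put $r=r_0+r_1$. Suppose that the set $A=\{\phi_n>t\}$ has $\mu(A)\ge\eps$. Using the plan $\sigma_n$ we obtain $\nu_n\{d(\cdot,A)<r\}\ge1-2\eps$. If $d(y,A)<r$, then $\psi_n(y)<r^2/2-t$. On the other hand $\phi_n(x)\ge-\psi_n(y)$ holds $\pi_n$-a.s., as $c\ge0$. We have thus shown
\[
\mu\{\phi_n>t\}\ge\eps\quad\Longrightarrow\quad\mu\{\phi_n>t-r^2/2\}\ge1-2\eps .
\]
For $t=-1$ this gives $\mu\{\phi_n\le-1-r^2/2\}\le2\eps$. For $t=r^2/2$ the conclusion would contradict the normalization, so $\mu\{\phi_n>r^2/2\}<\eps$.

\medskip\noindent{\bf Step 2: passage to the limit.}
Put $s_k=c-\phi_k\oplus\psi_k$ and fix $\delta>0$. By Step 1 the functions $\phi_n-\phi_k$ are bounded in probability, uniformly in $n$ and $k$. Moreover $\tanh a-\tanh(a-\delta)$ is bounded away from zero for bounded $a$. Hence \eqref{stability} yields
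\begin{equation}\label{cauchy}
\lim_{n,k\to\infty}\pi_n\{s_k\le\delta\}=1 .
\end{equation}
By Prokhorov's theorem we may assume that $\pi_n$ converges weakly to some $\pi\in\Pi(\mu,\nu)$. Fix $k$ and $\eta>0$. By Lusin's theorem there are compact sets $K,K'$ with $\mu(K),\nu(K')>1-\eta$ on which $\phi_k$ and $\psi_k$, respectively, are continuous as maps to $[-\infty,\infty)$. The set $\{s_k\le\delta\}\cap(K\times K')$ is closed. As $\|\nu_n-\nu\|\to0$, we get
\[
\pi\{s_k\le\delta\}\ge\limsup_n\pi_n\{s_k\le\delta\}-2\eta .
\]
Together with \eqref{cauchy}, this shows that $s_k\to0$ in $\pi$-probability. After passing to a subsequence, $\pi$ is concentrated on the Borel set $\Gamma=\{s_k\to0\}\subseteq R$. For $(x_i,y_i)\in\Gamma$ we have
\[
\sum_ic(x_i,y_i)=\lim_k\sum_i\big[\phi_k(x_i)+\psi_k(y_i)\big]\le\sum_ic(x_i,y_{i+1}).
\]
So $\pi$ is monotone.
\end{proof}

Note that Step 2 does not pass to the limit in $\phi_k$ and $\psi_k$ separately. It uses only the almost sure limit of $\phi_k\oplus\psi_k$, which is the kind of generalized dual optimizer studied in \cite[Theorem 2.2]{BLS}.

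\section{Counterexamples in the absence of property (T)}

We construct two counterexamples, one for (CC) and one for (D).

\begin{proposition}\label{many}
Let $b$ be a continuous cocycle of an orthogonal representation $(U,\HH)$ of $G$ which is not a limit of coboundaries. There is a Gaussian $G$-space $\Omega_b$ with the following property. For every system $\Omega'$, consider the system $\Omega=\Omega_b\times\Omega'$. Then for every $\nu$ with $P<\infty$, the set $\Pi(\mu,\nu)$ contains monotone plans of arbitrarily large finite cost.
\end{proposition}

\begin{proposition}\label{nopot}
If an ergodic system fails (C), then for some $\nu$ there is an optimal plan of finite cost which has no potentials.
\end{proposition}

Before proving these propositions we deduce the theorem from them. We shall twice need a smoothing kernel. Choose $\rho>\sup_pd(p,Go)$, and let $\kappa(p,\cdot)$ be the probability density, with respect to left Haar measure, which is proportional to $g\mapsto(\rho-d(p,go))_+$. It has compact support, is Lipschitz in $p$, and satisfies $\kappa(g'p,g'g)=\kappa(p,g)$.

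\begin{proof}[End of the proof of Theorem \ref{main}]
Suppose that $G$ fails property (T). By (T2) and Proposition \ref{many}, there is a system with a monotone plan $\pi\in\Pi(\mu,\mu)$ of finite positive cost. The ergodic decomposition of $\PP$ is given by a Borel function on $X$ which is constant on the leaves. Disintegrating $\pi$ with respect to this function gives, for almost every ergodic component, a monotone plan of finite cost from the corresponding measure $\mu$ to itself. On a non-null set of components this cost is positive. So (iv) fails.

Next take the action and the sets $B_n$ from (T3), and multiply by $\Omega_0$ to obtain an ergodic system. The functions
\[
v_n([\omega,p])=\int\I_{B_n}(g^{-1}\omega)\,\kappa(p,g)\,dg
\]
are well defined on $X$ and continuous along the leaves. For each ball $B\subseteq M$ there are a compact set $Q\subseteq G$ and a constant $C$ such that
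\[
\E\sup_{p\in B}\big|v_n([\omega,p])-\I_{B_n}(\omega)\big|\le C\int_Q\PP(gB_n\triangle B_n)\,dg\longrightarrow0 .
\]
Put $A_n=\{v_n>\frac12\}$. For every $r>0$, both $\mu(A_n)$ and $\mu\{d(\cdot,A_n)<r\}$ differ from $\PP(B_n)$ by $o(1)$. Hence (C) fails, and (v) fails by Proposition \ref{nopot}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{many}]
We subtract a large multiple of a cocycle from the cost. This changes the minimizer but not the notion of monotonicity. The idea is borrowed from Mather \cite{Mat}, who subtracts closed one-forms from a Lagrangian.

\medskip\noindent{\bf Step 1: a Gaussian cocycle.}
The map $F(p)=\int b(g)\kappa(p,g)\,dg$ from $M$ to $\HH$ is locally Lipschitz and satisfies $F(gp)=U_gF(p)+b(g)$. Let $u$ be the centred Gaussian field on $M$ with $u(o)=0$ and
\[
\E\,(u(p)-u(q))^2=\|F(p)-F(q)\|^2 .
\]
By Kolmogorov's criterion it has a continuous version. Its law on $\Omega_b=\{u\in C(M):u(o)=0\}$ is invariant under the continuous action $(gu)(p)=u(g^{-1}p)-u(g^{-1}o)$. On $\Omega=\Omega_b\times\Omega'$ define a cocycle by $h_\omega(p,q)=u(q)-u(p)$. We claim that, for each $\delta>0$,
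\begin{equation}\label{coercive}
z_\delta(x):=\sup_{y:(x,y)\in R}\big[\,|h(x,y)|-\delta\,c(x,y)\big]\quad\text{belongs to }L^1(\mu).
\end{equation}

The oscillations of $u$ on the balls $B(go,\rho+2)$ all have the same law. This law has a Gaussian tail, by Fernique's theorem. Since $M$ has bounded geometry, for each integer $r\ge1$ the ball $B(o,r)$ is covered by at most $e^{Cr}$ balls $B(go,\rho+1)$. Let $\xi_r$ be the largest oscillation of $u$ on the corresponding balls of radius $\rho+2$. Following a geodesic from $o$ in unit steps gives $|u|\le r\xi_r$ on $B(o,r)$. For every $\eps>0$, a union bound gives $\sum_rr\,\E(\xi_r-\eps r)_+<\infty$. Therefore $\sup_q\big[|u(q)|-2\eps\,d(o,q)^2\big]$ is integrable. As $m$ has compact support, \eqref{coercive} follows. In particular $h$ is integrable under every plan of finite cost with first marginal $\mu$.

\medskip\noindent{\bf Step 2: a circulation along which $h$ increases.}
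The function $\beta=\beta_h$ from \eqref{beta} is a continuous cocycle for the representation $f\mapsto f(g^{-1}\cdot)$ on $L^2(\PP)$. The assignment $F(q)-F(p)\mapsto u(q)-u(p)$ extends to an equivariant isometry between the closed spans of these vectors. Under this isometry $\beta(g)$ corresponds to $b(g)+U_g\bar F-\bar F$, where $\bar F=\int F\,dm$. If $\beta$ were a limit of coboundaries, then by orthogonal projection onto the span so would be $b$. Hence it is not.

Let $\zeta$ be a symmetric, compactly supported, absolutely continuous probability measure on $G$ whose density is bounded below on a generating neighbourhood of the identity. The continuous cocycles form a Hilbert space under the $L^2(\zeta)$-norm. It is the orthogonal sum of the limits of coboundaries and of the cocycles with $\zeta$-mean zero \cite[Section 2]{EO}. Let $\beta_0\neq0$ be the component of $\beta$ in the second summand, viewed as a function on $G\times\Omega$. Put
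\[
\tau(dg,d\omega)=\beta_0(g,\omega)_+\,\zeta(dg)\,\PP(d\omega),\qquad f(\omega)=\int\beta_0(g,\omega)_+\,\zeta(dg).
\]
Then $f\in L^2(\PP)$. We regard $(g,\omega)$ as a jump from $\omega$ to $g^{-1}\omega$.

The involution $(g,\omega)\mapsto(g^{-1},g^{-1}\omega)$ preserves $\zeta\otimes\PP$ and changes the signs of $\beta$ and $\beta_0$. Also $\int(\beta_0)_-\,d\zeta=f$, because $\beta_0$ has $\zeta$-mean zero. It follows that under $\tau$ the starting point and the end point of the jump are both distributed according to $f\PP$, and that
\[
\alpha:=\int\beta\,d\tau=\tfrac12\int\beta\beta_0\,d(\zeta\otimes\PP)=\tfrac12\int\beta_0^2\,d(\zeta\otimes\PP)>0 .
\]

\medskip\noindent{\bf Step 3: from the circulation to transport plans.}
Since the two marginals agree, there is a two-sided stationary Markov chain of consecutive jumps, each distributed according to the finite measure $\tau$. Form its suspension flow, in which the chain rests at a state $\omega$ for the time $1/f(\omega)$. Under the invariant measure of this flow the current state is distributed according to $\PP|_{\{f>0\}}$. Add the constant paths, with distribution $\PP|_{\{f=0\}}$. We obtain a stationary process $\omega_t=g_t^{-1}\omega_0$ with marginal $\PP$, where $g_t$ is the product of the $N_t$ jumps made in $(0,t]$.

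The jumps have intensity $\tau$ per unit time. So the cocycle identity gives $\E\,\beta(g_t,\omega_0)=\alpha t$. Each completed rest contributes exactly $1$ to $\int f(\omega_s)\,ds$. Hence $N_t\le1+\int_0^tf(\omega_s)\,ds$, which is square integrable.

Let $p,q$ have law $m$, independently of each other and of the process. Let $\sigma_t$ be the joint law of $[\omega_0,p]$ and $[\omega_t,q]=[\omega_0,g_tq]$. Then $\sigma_t\in\Pi(\mu,\mu)$. It has finite cost, as $d(p,g_tq)\le C(1+N_t)$. By \eqref{beta} we have $\int h\,d\sigma_t=\alpha t$. Gluing $\sigma_t$ to a fixed plan of finite cost in $\Pi(\mu,\nu)$, we conclude that
\begin{equation}\label{unbounded}
\sup\Big\{\int h\,d\pi:\ \pi\in\Pi(\mu,\nu),\ \int c\,d\pi<\infty\Big\}=\infty .
\end{equation}

\medskip\noindent{\bf Step 4: the tilted problem.}
For $\lambda>0$ put
\[
c_\lambda(x,y)=c(x,y)-\lambda h(x,y)+\lambda z_{1/(2\lambda)}(x)
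\]
on $R$, and $c_\lambda=\infty$ elsewhere. Then $c_\lambda\ge c/2$. By \eqref{coercive}, the costs $c$ and $c_\lambda$ have the same plans of finite cost. The function $c_\lambda$ is lower semi-continuous for the same reason as $c$: on $\Omega\times M\times M$ the function $h$ is continuous, and $z_\delta$ is a supremum of continuous functions.

Let $\pi_\lambda\in\Pi(\mu,\nu)$ be optimal for $c_\lambda$. It is concentrated on a cyclically $c_\lambda$-monotone Borel set on which $c_\lambda$ is finite. This set is also cyclically $c$-monotone. Indeed, if $\sum c(x_i,y_{i+1})$ is finite, then all points of the cycle lie in one leaf, and the terms in $h$ and $z_{1/(2\lambda)}$ cancel. So $\pi_\lambda$ is monotone.

For each $\pi\in\Pi(\mu,\nu)$ of finite cost, optimality gives $\int h\,d\pi_\lambda\ge\int h\,d\pi-\lambda^{-1}\int c\,d\pi$. By \eqref{unbounded}, $\int h\,d\pi_\lambda\to\infty$ as $\lambda\to\infty$. Since $h\le c+z_1$, the costs $\int c\,d\pi_\lambda$ tend to infinity as well.
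\end{proof}

\begin{proof}[Proof of Proposition \ref{nopot}]
Let $h=\sum t_n\partial w_n$ be the cocycle from Lemma \ref{conc}, so that $|h|\le d$. Put
\[
k(x)=\min_{y:(x,y)\in R}\big[c(x,y)-h(x,y)\big].
\]
This is a bounded Borel function. The minimizers form a non-empty compact subset of the ball of radius $2$ about $x$. So there is a Borel choice $S(x)$ of a minimizer \cite[Theorem 18.18]{Kec}. Let $\nu=S_\#\mu$ and $\pi=(id,S)_\#\mu$.

For every $\pi'\in\Pi(\mu,\nu)$ of finite cost, dominated convergence gives
\[
\int h\,d\pi'=\sum_nt_n\Big(\int w_n\,d\nu-\int w_n\,d\mu\Big),
\]
which does not depend on $\pi'$. Hence $\int c\,d\pi'\ge\int k\,d\mu+\int h\,d\pi=\int c\,d\pi$, and $\pi$ is optimal.

On a given leaf write $h=\partial H$. The function $k-H=\min_q[c(\cdot,q)-H(q)]$ supports the graph of $S$. Therefore $h_\pi=\partial k-h$, which is not a coboundary. By Proposition \ref{cocycle}(b), the plan $\pi$ has no potentials.
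\end{proof}

\section{Allocations of point processes}

Assume now that $G$ is unimodular and transitive on $M$. Let $\Xi$ be a $G$-invariant simple point process of intensity one. An \emph{allocation} is a random map $S:M\to\Xi$, jointly invariant with $\Xi$, such that every cell $S^{-1}(z)$ has volume one. It may use additional randomness. We call it \emph{monotone} if its graph is a.s.\ cyclically $c$-monotone after removal of a set of volume zero from $M$. Its \emph{cost} is $\E\int c(p,Sp)\,m(dp)$.

\begin{theorem}\label{alloc}
Let $\Xi$ be ergodic.
\begin{enumerate}
\item[(a)] If $G$ has property (T), there is exactly one monotone allocation. It is a function of $\Xi$. Its cells form a Laguerre tessellation: $S(p)$ minimizes $\frac12d(p,z)^2-\psi(z)$ over $z\in\Xi$, for weights $\psi(z)$ which are equivariant functions of $\Xi$.
\item[(b)] If $G$ fails property (T) and $\Xi$ has an allocation of finite cost, then it has monotone allocations of arbitrarily large finite cost.
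\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Xi$ is defined equivariantly on a system, and let $\chi$ be the density of $m$. The Palm measure
\[
\nu(A)=\E\sum_{z\in\Xi}\chi(z)\,\I_A([\omega,z])
\]
is admissible, as $\Xi$ is ergodic. By the mass transport principle (see \cite{Las}), the allocations defined on the system are the maps along the leaves which send $\mu$ to $\nu$. Monotone allocations correspond to monotone plans: for $\Gamma_\omega$ one may take the support of the image of the volume under $(id,S)$. Assertion (b) now follows from (T2) and Propositions \ref{many} and \ref{cocycle}.

For (a), apply Theorem \ref{main} to the product of the law of $\Xi$ with $\Omega_0$. By Proposition \ref{cocycle} and ergodicity, the normalization $\int\tanh\phi\,d\mu=0$ determines $\phi$. Adjoin a second, independent copy of $\Omega_0$. The system remains ergodic, so the two resulting plans coincide, as do their potentials. Hence $S$, $\phi$ and $\psi=\inf_p[c(p,\cdot)-\phi(p)]$ depend on $\Xi$ only. The Laguerre description is the relation $\phi\oplus\psi\le c$ together with its equality case.

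Given any other monotone allocation, pass to an ergodic component of its joint law with $\Xi$ and multiply by $\Omega_0$. By Theorem \ref{main} it agrees with $S$.
\end{proof}

Part (a) applies, for instance, to all irreducible symmetric spaces of non-compact type and rank at least two. It should be contrasted with the non-existence result of \cite{HMO}. In the absence of property (T), uniqueness may still be restored by restricting the additional randomness. Call an allocation to the Poisson process a \emph{factor of i.i.d.}\ if it is an equivariant function of the process and of an independent white noise on $G$.

\begin{theorem}\label{poisson}
Let $M$ be a symmetric space of non-compact type, $G$ the identity component of its isometry group, and $\Xi$ the Poisson process of intensity one. If $\dim M>2$, exactly one monotone allocation of finite cost is a factor of i.i.d. If $M$ is a hyperbolic plane, there are such allocations of arbitrarily large finite cost.
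\end{theorem}

\begin{proof}
We use the known fact that all continuous cocycles of the regular representation on $L^2(G)$ are limits of coboundaries if and only if $\dim M>2$. Equivalently, $M$ carries non-zero square integrable harmonic one-forms only if $\dim M=2$ \cite{Bor,CT}.

Let $\Omega$ be the system generated by $\Xi$ and the white noise. The action on $\Xi$ alone is essentially free. Indeed, the mutual distances of the points are a.s.\ distinct, so an isometry preserving $\Xi$ fixes each of its points, and a.s.\ only the identity does so. By the chaos decomposition, the mean zero subspace $L^2_0(\PP)$ is contained in a multiple of the regular representation. As $G$ is not amenable, it has no almost invariant vectors.

We first check that $P<\infty$. Let $Q$ be the Markov kernel on $X$ which takes a uniform step in the unit ball of the leaf. It preserves $\mu$ and has norm $\theta<1$ on $L^2_0(\mu)$. The density of $\nu Q$ is the normalized number of Poisson points in a unit ball, so it is square integrable. Hence $\|\nu Q^k-\mu\|\le C\theta^k$.

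Now start from $\mu$ and $\nu$, match their common part, let both remainders take a step of $Q$, and repeat. After $k$ steps the remainders differ by $\nu Q^k-\mu$, and pairs matched by then are at distance at most $2k$. The resulting plan gives mass at most $C\theta^k$ to $\{d>2k\}$. So $P<\infty$, and an optimal plan provides a monotone allocation of finite cost.

Let $\dim M>2$. The coboundaries of $L^2_0(\PP)$ form a closed space, since there are no almost invariant vectors \cite[Proposition 2.12.2]{BHV}. A cocycle of $\zeta$-mean zero (with $\zeta$ as in section 5) vanishes, because each of its components in $L^2(G)$ does. Also, $G$ has no non-zero continuous homomorphism to $\R$. Thus every continuous cocycle in $L^2(\PP)$ is a coboundary.

Let $\pi$ be monotone and of finite cost, and take $m$ uniform on a ball. By Lemma \ref{leaf}, the supporting functions satisfy $\E\int_B|\nabla f^\omega|^2<\infty$ for every ball $B$. By the Poincar\'e inequality on balls, $\beta_{h_\pi}$ is a continuous cocycle in $L^2(\PP)$. By Lemma \ref{togroup} and Proposition \ref{cocycle}, the plan $\pi$ has potentials. Lemma \ref{compare} gives uniqueness.

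If $\dim M=2$, apply Proposition \ref{many} to a cocycle $b$ with values in $L^2(G)$, taking for $\Omega'$ the Poisson process. The Gaussian field $u(p)$ is then the integral of $F(p)-F(o)$ against the white noise. The resulting allocations are therefore factors of i.i.d.
\end{proof}

\section{A counterexample for Borel cost functions}

In Theorem \ref{main} every failure of (CC) is caused by a cocycle, as in the examples of \cite{AP,BLS}. This rests on the uniqueness in Lemma \ref{leaf}, which uses the connectedness of the leaves and the regularity of the cost. We finish by showing that for Borel costs on countable orbits there is a second obstruction, which property (T) does not remove. In this section $G$ is a finitely generated group, and the letters $X$, $\mu$ and $c$ have a new meaning.

\begin{proposition}
Let $G$ be non-amenable, for instance infinite with property (T), and let $(X,\mu)$ be its Bernoulli shift with base $[0,1]$. After removing an invariant null set, there are a Borel cost $c:X\times X\to[0,\infty]$, finite exactly on the orbit relation, and a probability measure $\mu'$ equivalent to $\mu$, such that the identity plan in $\Pi(\mu',\mu')$ has finite cost and is cyclically $c$-monotone, but is not optimal.
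\end{proposition}

\begin{proof}
We use a first moment bound on cycles by a small spectral radius. This device comes from percolation \cite{PS} and was brought into measured group theory in \cite{GL}.

Write the action on the right. Let $\eta$ be uniform on a finite symmetric generating set $\Sigma$. Convolution by $\eta$ has a norm $\theta<1$ on $\ell^2(G)$. The corresponding averaging operator $Q$ has norm at most $\theta$ on $L^2_0(\mu)$. Choose $\ell:G\to[1,\infty)$ with $\sum_ge^{-\ell(g)}\le\frac18$. Then choose integers $K$ and $N$, in this order, such that
\[
\frac{2\,(1+\max_\Sigma\ell)}{(1-\theta)\sqrt K}<\frac12,\qquad eK\theta^N\le\frac18 .
\]

Use the label of $x$ at the identity to draw independent elements $g_1(x),\dots,g_K(x)$ with law $\eta^{*N}$. For $g\ne1$, give the edge $(x,xg)$ the weight $w=-1$ if $g$ is among these elements, and $w=\ell(g)$ otherwise. The edges of a simple cycle start at distinct points, so their weights are independent. Summing over the simple cycles $\gamma$ through $x$ of length at least two, we obtain
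\[
\E\sum_\gamma e^{-w(\gamma)}\le\sum_{n\ge2}\big(eK\eta^{*N}+e^{-\ell}\big)^{*n}(1)\le\sum_{n\ge2}4^{-n}=\frac1{12}.
\]
Hence $k(x)=\sup_\gamma(-w(\gamma))_+$ satisfies $\mu\{k>t\}\le e^{-t}/12$ for $t\ge0$. In particular $\|k\|_1\le\frac1{12}$ and $\|k\|_2\le1$.

Discard the orbits on which the action is not free or $k$ is somewhere infinite. Put $c(x,x)=1$, and $c(x,y)=1+w(x,y)+k(x)$ for distinct points of the same orbit. Put $c=\infty$ elsewhere. The sum of $c-1$ over each simple cycle is non-negative. So the diagonal is cyclically $c$-monotone.

Let $\sigma$ be the law of $(x,xg_i(x))$, where $x$ has law $\mu$ and $i$ is uniform. Since $\eta^{*N}(1)\le\theta^N\le\frac18$, we have
\[
\int(c-1)\,d\sigma\le-\tfrac78+\tfrac1{12}<-\tfrac12 .
\]
The second marginal of $\sigma$ has the density $f(y)=K^{-1}\sum_{i,g}\I\{g_i(yg^{-1})=g\}$. The summands are independent, so $\|f-1\|_2\le K^{-1/2}$. Solve $v-Qv=f-1$ with $\|v\|_2\le K^{-1/2}/(1-\theta)$.

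Let $\sigma'$ be the image of $(v(x)-v(xs))_+\,\mu(dx)\,\eta(ds)$ under $(x,s)\mapsto(x,xs)$. Its first marginal minus its second is $(f-1)\mu$, and
\[
\int(c-1)\,d\sigma'\le2\|v\|_2\,\big(\max_\Sigma\ell+\|k\|_2\big)<\tfrac12 .
\]
Thus $\sigma+\sigma'$ has two equal marginals, which are equivalent to $\mu$, and $\int(c-1)\,d(\sigma+\sigma')<0$. After normalization it is a plan in $\Pi(\mu',\mu')$ of cost less than $1$, which is the cost of the identity.
\end{proof}

If $G$ has property (T), no Borel cocycle on the orbit relation lies below $c-1$. By (T1) such a cocycle would be a coboundary, and it would provide potentials for the identity plan. So, unlike the examples of \cite{AP,BLS}, this one is not explained by any cocycle.

\end{document}
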